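\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\pjA}{p_j^A}
\newcommand{\plA}{p_l^A}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Simple 3-Competitive Algorithm for Makespan Scheduling with Testing
on Identical Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simple Algorithm for Makespan Scheduling with Testing}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In scheduling with testing, a job either runs for a known upper bound or is
tested and then runs for its true processing time. We study non-preemptive
makespan minimization on $m$ identical machines, where testing times are
arbitrary and all jobs are available from the start. Albers and Eckl obtained a
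competitive ratio $c(m)$ tending to about $3.1016$ with their three-phase SBS
algorithm. We give a short proof that their Greedy algorithm does at least as
well for every $m$ once its list is sorted by the worst-case loss of each
testing decision. Its ratio is then at most $3-(3-\varphi)/m$, where $\varphi$
is the golden ratio. The proof needs no phases, no threshold depending on $m$
and no case distinction on the last job. A second ordering, with a slightly
longer analysis, has ratio at most $\varphi+\frac76(1-\frac1m)<2.785$.
\end{abstract}

\section{Introduction}

List Scheduling is the basic method for minimizing the makespan on $m$ identical
machines: go through the jobs and give each one to a machine of minimum load.
Graham proved that it is within a factor $2-\frac1m$ of the optimum for any
list~\cite{Graham1966}, and that sorting the list improves this
factor~\cite{Graham1969}.

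We use sorting for the same purpose in \emph{scheduling with testing}. There are
$n$ jobs, and the algorithm knows from the start an upper bound $u_j\ge0$ and a
testing time $t_j\ge0$ for each job $j$. Without a test, the job takes time
$u_j$. A test takes time $t_j$ and reveals a processing time $p_j\in[0,u_j]$, for
which the job then runs. Throughout the paper scheduling is
\emph{non-preemptive}, so a job and its test occupy one uninterrupted interval
on one machine. An algorithm is $c$-competitive if its makespan $\ALG$ is always
at most $c\cdot\OPT$, where $\OPT$ is the best makespan attainable with
knowledge of all $p_j$.

The main theorem of Albers and Eckl~\cite[Theorem~3]{AE21} provides a
deterministic algorithm, called SBS, with competitive ratio
\begin{equation}
\label{eq:c}
c(m)=\frac{(3+\sqrt5)m-2+\sqrt{(38+6\sqrt5)m^2-4(11+\sqrt5)m+12}}{4m}.
\end{equation}
We obtain this guarantee, in the same model and for every $m$, from a simpler
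algorithm with a simpler proof.

\subsection{Related Work}

The model is due to D\"urr et al.~\cite{DEMM20}, who considered one machine and
uniform tests $t_j=1$. For the makespan they showed that a testing threshold at
the golden ratio $\varphi=(1+\sqrt5)/2$ gives the best deterministic ratio,
namely $\varphi$. Albers and Eckl~\cite{AE20} extended this to arbitrary testing
times. For recent results on completion time objectives, see Buld and
Schulz~\cite{BS26}.

On \emph{parallel machines}, Albers and Eckl~\cite{AE21} combined this threshold
with List Scheduling. The resulting Greedy algorithm has ratio exactly
$\varphi(2-\frac1m)$, and they left open whether sorting provably improves it.
Their SBS algorithm instead schedules three classes of jobs in three phases,
with a testing rule for each class and a threshold tuned to $m$. They also gave
a lower bound of $\max(\varphi,2-\frac1m)$ and, for uniform tests, a separate
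algorithm with ratio
\[
c_1(m)=\frac{2m-1+\sqrt{16m^2-14m+3}}{2m}.
\]
Gong and Lin~\cite{GL21} lowered the limiting ratios to $2.9513$ for general and
$2.8081$ for uniform tests. Gong et al.~\cite{GongEtAl} reached $2.8019$ and
$2.5276$, the best earlier values known to us. We quote these four figures
from~\cite{GCLW23} and have not had access to the proofs
in~\cite{GongEtAl,GL21}.

Our analysis borrows two familiar ideas. Comparing the last job with earlier
jobs that share a machine in the optimum goes back to Graham's analysis of
sorted lists~\cite{Graham1969}. Capping the contribution of a single job at the
length of the interval to be filled is standard in machine covering and in
real-time scheduling, see e.g.~\cite{BS06,BCL05}.

\subsection{Contribution}

We define the \emph{regret} of a job as the most time that the testing decision
for this job can lose. Theorem~\ref{thm:main} shows that Greedy is
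$(3-\frac{3-\varphi}{m})$-competitive if it takes the jobs by non-increasing
regret. This ratio equals $c(m)$ and $c_1(m)$ for $m=1$ and is smaller than both
for all $m\ge2$. One argument therefore yields the general and the uniform
guarantee of~\cite{AE21}, and it answers the question about sorting.

Theorem~\ref{thm:improved} is an addition that is not needed for this result. It
changes only the order of the list and lowers the limiting ratio for general
tests to $\varphi+\frac76\approx2.7847$. Table~\ref{tab:ratios} compares the
bounds.

\begin{table}[htb]
\centering
\caption{Upper bounds on non-preemptive competitive ratios (rounded)}
\label{tab:ratios}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|l|cccccc}
 & Tests & $m=1$ & $2$ & $3$ & $5$ & $10$ & $\infty$\\ \midrule
SBS~\cite{AE21} & general
 & 1.6180 & 2.3806 & 2.6235 & 2.8158 & 2.9591 & 3.1016\\
Uniform-SBS~\cite{AE21} & uniform
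 & 1.6180 & 2.3112 & 2.5412 & 2.7248 & 2.8625 & 3\\
Theorem~\ref{thm:main} & general
 & 1.6180 & 2.3090 & 2.5393 & 2.7236 & 2.8618 & 3\\
Theorem~\ref{thm:improved} & general
 & 1.6180 & 2.2014 & 2.3958 & 2.5514 & 2.6680 & 2.7847
\end{tabular}
\end{table}

The analysis of SBS bounds the starting time and the length of the last job
separately, once for each class, and then balances the results by solving for
the threshold. We instead group the earlier jobs by their machine in the
optimum. Only groups of two or more jobs turn out to matter. In such a group
every job can pay half of its own regret, and together these payments cover the
regret of the last job. This one charge replaces the classes, the balancing and
the lower bound on $\OPT$ by the $m$-th and $(m+1)$-th largest jobs.

The complete proof consists of Propositions~\ref{prop:job} and~\ref{prop:list}
and one chain of inequalities in Section~\ref{sec:regret}. The simplification
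does rely on changing the algorithm. So that the statement about SBS itself is
covered as well, Appendix~\ref{app:sbs} derives it from the same two
propositions. That derivation keeps the case distinction of Albers and Eckl.

\subsection{Preliminary Definitions}

We keep the notation of~\cite{AE21}. The optimum spends time
$\rho_j=\min(t_j+p_j,u_j)$ on job $j$. The algorithm spends time $\pjA$, which
is $t_j+p_j$ if it tests $j$ and $u_j$ otherwise. We put $\tau_j=\min(t_j,u_j)$.
Both $p_j$ and $\tau_j$ are at most $\rho_j$.

The \emph{golden rule} of~\cite{AE20,DEMM20} tests $j$ if and only if
$u_j\ge\varphi t_j$. Under this rule, the \emph{regret} of $j$ is
\[
e_j:=\begin{cases}
t_j & \text{if $j$ is tested,}\\
u_j-\tau_j & \text{otherwise.}
\end{cases}
\]
It depends only on $t_j$ and $u_j$ and is therefore known in advance. Part~(b)
of the next proposition is the known single-job bound from~\cite{AE20,DEMM20}.

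\begin{proposition}
\label{prop:job}
Every job $j$ handled by the golden rule satisfies
\[
\textup{(a)}\ \ \pjA\le\rho_j+e_j,\qquad
\textup{(b)}\ \ \pjA\le\varphi\rho_j,\qquad
\textup{(c)}\ \ \pjA+\tfrac12e_j\le2\rho_j.
\]
\end{proposition}

\begin{proof}
Part~(a) follows from $p_j\le\rho_j$ and $\tau_j\le\rho_j$. If $j$ is tested and
$t_j+p_j\le u_j$, then $e_j\le\pjA=\rho_j$, which gives (b) and (c). Every other
job has $e_j\le(\varphi-1)\rho_j$: either it is tested and
$\rho_j=u_j\ge\varphi t_j$, or it is untested and $u_j\le\varphi\tau_j$. For
these jobs (b) and (c) follow from (a), as $1/\varphi=\varphi-1<\frac23$. \qed
\end{proof}

\section{Non-preemptive Setting}

\subsection{A Bound for List Scheduling}
\label{sec:list}

Consider List Scheduling with any list and any testing decisions, and let $l$ be
a job that finishes last. Fix an optimal schedule and number its machines so
that $l$ is on machine~$1$. Let $G_i$ be the set of jobs that precede $l$ in the
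list and that the \emph{optimum} runs on machine $i$. Define
\[
L_i:=\plA+\sum_{j\in G_i}\pjA .
\]
Graham's argument bounds $\ALG$ by the average of the $L_i$. We observe that,
apart from $G_1$, groups of fewer than two jobs need not be estimated.

\begin{proposition}
\label{prop:list}
Let $x\le y$. If $L_1\le x$, and $L_i\le y$ whenever $|G_i|\ge2$, then
\[
\ALG\le\frac{x+(m-1)y}{m}.
\]
\end{proposition}

\begin{proof}
Let $l$ start at time $s$, so that $\ALG=s+\plA$. Since $l$ goes to a machine of
minimum load, the jobs preceding it keep all machines busy during $[0,s]$. Let
$W_i$ be the total machine time that the algorithm spends on $G_i$ within this
interval. Then $\sum_iW_i=ms$ and $W_i+\plA\le L_i$.

We may assume $\ALG>x$. Then $W_1\le x-\plA<s$, so the largest of the $W_i$, say
$W_k$, exceeds $s$. One job contributes at most $s$, hence $|G_k|\ge2$ and
$W_k+\plA\le y$. It follows that
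\[
m\cdot\ALG=\sum_{i=1}^m\bigl(W_i+\plA\bigr)
\le\bigl(W_1+\plA\bigr)+(m-1)\bigl(W_k+\plA\bigr)\le x+(m-1)y,
\]
as claimed. \qed
\end{proof}

\subsection{Largest Regret First}
\label{sec:regret}

Algorithm~\ref{alg:lrf} is Greedy preceded by one sorting step. It can be
executed by starting the next job of the list whenever a machine becomes free,
so it never needs a processing time that has not been revealed.

\begin{algorithm}[htb]
sort the jobs by non-increasing regret $e_j$, breaking ties arbitrarily\;
\ForEach{job $j$ in this order}{
  run $j$ on a machine of minimum load, tested iff $u_j\ge\varphi t_j$\;
}
\caption{Largest Regret First}
\label{alg:lrf}
\end{algorithm}

\begin{theorem}
\label{thm:main}
For every $m\ge1$ and arbitrary testing times, Largest Regret First is
$\bigl(3-\frac{3-\varphi}{m}\bigr)$-competitive for non-preemptive makespan
minimization on $m$ identical machines.
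\end{theorem}

\begin{proof}
The jobs of $G_1\cup\{l\}$ share a machine in the optimum, so
$L_1\le\varphi\,\OPT$ by Proposition~\ref{prop:job}(b). If $|G_i|\ge2$, the
sorting gives $e_l\le\frac12\sum_{j\in G_i}e_j$. By
Proposition~\ref{prop:job}(a) and~(c),
\[
L_i\le\rho_l+e_l+\sum_{j\in G_i}\pjA
\le\rho_l+\sum_{j\in G_i}\bigl(\pjA+\tfrac12e_j\bigr)
\le\rho_l+2\sum_{j\in G_i}\rho_j\le3\,\OPT .
\]
Now apply Proposition~\ref{prop:list} with $x=\varphi\,\OPT$ and $y=3\,\OPT$.
\qed
\end{proof}

It remains to compare this ratio with the formulas of~\cite{AE21}.

\begin{corollary}
\label{cor:compare}
For every $m\ge1$ we have $3-\frac{3-\varphi}{m}\le\min(c(m),c_1(m))$, with
strict inequality for $m\ge2$. In particular, Largest Regret First is
$c(m)$-competitive.
\end{corollary}

\begin{proof}
With $k=m-1$ the left side is $(3k+\varphi)/m$. Comparing coefficients, the
radicands in $c(m)$ and $c_1(m)$ satisfy
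\begin{align*}
(38+6\sqrt5)k^2+(32+8\sqrt5)k+6+2\sqrt5&\ge(7k+1+\sqrt5)^2,\\
16k^2+18k+5&\ge(4k+\sqrt5)^2,
\end{align*}
strictly if $k>0$. Hence $m\,c(m)\ge\frac{10+\sqrt5}{4}k+\varphi\ge3k+\varphi$
and $m\,c_1(m)\ge3k+\varphi$, again strictly if $k>0$. \qed
\end{proof}

\subsection{An Improved Ordering}

The ratio drops further if tested jobs with a large upper bound move forward in
the list. We keep the golden rule and give job $j$ the priority
\[
\kappa_j:=\begin{cases}
\min(u_j,3t_j) & \text{if $j$ is tested,}\\
\tau_j & \text{otherwise.}
\end{cases}
\]

\begin{theorem}
\label{thm:improved}
For every $m\ge1$ and arbitrary testing times, Algorithm~\ref{alg:lrf} with
$\kappa_j$ in place of $e_j$ is
$\bigl(\varphi+\frac76(1-\frac1m)\bigr)$-competitive for non-preemptive makespan
minimization on $m$ identical machines.
\end{theorem}

\begin{proof}
If $\OPT=0$, then $\ALG=0$ by Proposition~\ref{prop:job}(b). Otherwise scale the
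instance so that $\OPT=1$. As before $L_1\le\varphi$. By
Proposition~\ref{prop:list} it suffices to prove $L_i\le\varphi+\frac76$
whenever $|G_i|\ge2$.

Write $\kappa=\kappa_l$, and call a job \emph{misjudged} if $\pjA>\rho_j$. Every
$j\in G_i$ has $\rho_j\ge\tau_j\ge\kappa_j/3\ge\kappa/3$. A misjudged $j\in G_i$
even has $\rho_j\ge\kappa_j\ge\kappa$, because $\rho_j=u_j$ if it is tested and
$\kappa_j=\tau_j$ if it is not. Moreover,
\begin{equation}
\label{eq:last}
\plA\le\max\left(\varphi\kappa,\ 1+\kappa/3\right).
\end{equation}
Indeed, if $l$ is untested, then $\plA=u_l\le\varphi\tau_l=\varphi\kappa$. If
$l$ is tested, then either $\kappa=u_l$ and $\plA\le t_l+u_l\le\varphi\kappa$,
or $\kappa=3t_l$ and $\plA=t_l+p_l\le\kappa/3+1$.

\emph{Case 1}: No job of $G_i$ is misjudged. Then $L_i\le\plA+1\le\varphi+1$.

\emph{Case 2}: All jobs of $G_i$ are misjudged. There are at least two, so
$\kappa\le\frac12$. By~\eqref{eq:last} we get $\plA\le\frac76$, and thus
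$L_i\le\varphi+\frac76$.

\emph{Case 3}: $G_i$ contains jobs of both kinds. Then $\kappa+\kappa/3\le1$,
that is, $\kappa\le\frac34$. Since $\varphi<\frac53$, inequality~\eqref{eq:last}
reduces to $\plA\le1+\kappa/3$. A job of $G_i$ that is not misjudged stays at
least $(\varphi-1)\kappa/3$ below the bound of Proposition~\ref{prop:job}(b).
Therefore
\[
L_i\le1+\frac\kappa3+\varphi-(\varphi-1)\frac\kappa3
\le\varphi+1+\frac{2-\varphi}{4}<\varphi+\frac76 ,
\]
which completes the proof. \qed
\end{proof}

\section{Conclusion}

When all jobs are available from the start, the single-machine testing rule and
one sorting step suffice to reach both the SBS and the Uniform-SBS guarantee
of~\cite{AE21} for every $m$. A second ordering gives a ratio below $2.785$ for
arbitrary testing times. We do not claim that either analysis is tight, and a
gap to the lower bound $\max(\varphi,2-\frac1m)$ remains. A natural next
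question is whether some ordering brings Greedy down to $\varphi+1$.

\begin{thebibliography}{11}

\bibitem{AE20}
Albers, S., Eckl, A.: Explorable uncertainty in scheduling with non-uniform
testing times. In: WAOA 2020. arXiv:2009.13316

\bibitem{AE21}
Albers, S., Eckl, A.: Scheduling with testing on multiple identical parallel
machines. In: WADS 2021. arXiv:2105.02052

\bibitem{BS06}
Bansal, N., Sviridenko, M.: The Santa Claus problem. In: STOC 2006

\bibitem{BCL05}
Bertogna, M., Cirinei, M., Lipari, G.: Improved schedulability analysis of EDF
on multiprocessor platforms. In: ECRTS 2005

\bibitem{BS26}
Buld, F., Schulz, A.S.: Scheduling with testing: Competitive algorithms for
minimizing the total weighted completion time in the adversarial model.
arXiv:2606.25166 (2026)

\bibitem{DEMM20}
D\"urr, C., Erlebach, T., Megow, N., Mei{\ss}ner, J.: An adversarial model for
scheduling with testing. Algorithmica \textbf{82}, 3630--3675 (2020)

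\bibitem{GCLW23}
Gong, M., Chen, Z.Z., Lin, G., Wang, L.: Randomized algorithms for fully online
multiprocessor scheduling with testing. arXiv:2305.01605 (2023)

\bibitem{GongEtAl}
Gong, M., et al.: Multiprocessor scheduling with testing: Improved online
algorithms and numerical experiments. Ratios as reported
in~\cite[Section~1.2]{GCLW23}

\bibitem{GL21}
Gong, M., Lin, G.: Improved approximation algorithms for multiprocessor
scheduling with testing. In: IJTCS-FAW 2021

\bibitem{Graham1966}
Graham, R.L.: Bounds for certain multiprocessing anomalies. Bell System
Technical Journal \textbf{45}(9), 1563--1581 (1966)

\bibitem{Graham1969}
Graham, R.L.: Bounds on multiprocessing timing anomalies. SIAM Journal on
Applied Mathematics \textbf{17}(2), 416--429 (1969)

\end{thebibliography}

\appendix

\section{The Bound for the SBS Algorithm}
\label{app:sbs}

Nothing above depends on this appendix. The algorithm, the statement and the
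three cases below are those of Albers and Eckl~\cite{AE21}.

Let $T=c(m)/(\frac32-\frac1{2m})$ and let $B$ be the set of jobs with
$u_j\ge Tt_j$. Among the other jobs, let $S_1$ consist of $m$ with the largest
$\tau_j$, or of all of them if there are fewer, and let $S_2$ be the rest. SBS is
List Scheduling in the order $S_1,B,S_2$, with the jobs of $S_1$ on distinct
machines. It uses the golden rule on $S_1$, tests all of $B$ and tests none of
$S_2$.

\begin{theorem}[Albers and Eckl]
For every $m\ge1$ and arbitrary testing times, SBS is $c(m)$-competitive for
non-preemptive makespan minimization on $m$ identical machines.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:compare} gives
$m\,c(m)\ge3(m-1)+\varphi\ge\varphi\,\frac{3m-1}{2}$, so $T\ge\varphi$.
By~\eqref{eq:c} and the quadratic formula,
$(3m-1)T^2=(2(\varphi+1)m-2)T+2(m-1)$. Dividing by $2mT$, we obtain
\begin{equation}
\label{eq:balance}
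c(m)=T\left(\tfrac32-\tfrac1{2m}\right)
=\varphi+\left(1+\tfrac1T\right)\left(1-\tfrac1m\right).
\end{equation}
Jobs in $S_1$ have $\pjA\le\varphi\rho_j$ by Proposition~\ref{prop:job}(b). A
job in $B$ has $\pjA=\rho_j$ or $\rho_j=u_j\ge Tt_j$, and hence
$\pjA\le(1+\frac1T)\rho_j\le\varphi\rho_j$. Jobs in $S_2$ have
$\pjA=u_j\le T\tau_j\le T\rho_j$.

If $l\in S_1$, then $\ALG=\plA\le\varphi\,\OPT\le c(m)\,\OPT$. If $l\in B$, no
job of $S_2$ precedes $l$, and Proposition~\ref{prop:list} applies with
$x=\varphi\,\OPT$ and $y=(\varphi+1+\frac1T)\,\OPT$. If $l\in S_2$, two of the
$m+1$ jobs in $S_1\cup\{l\}$ share a machine in the optimum. Then
$\plA\le T\tau_l\le\frac T2\OPT$, and Proposition~\ref{prop:list} applies with
$x=T\,\OPT$ and $y=\frac32T\,\OPT$. By~\eqref{eq:balance}, both applications
yield $\ALG\le c(m)\,\OPT$. \qed
\end{proof}

\end{document}
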